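\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{mainthm}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RAV}{\mathrm{RAV}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Four Points and a Median: A Short Analysis of the
Random-Anchor Volume Mechanism}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Random-Anchor Volume mechanism of Aziz, Mackenzie, and Suzuki places $k$
facilities on the real line. They proved that it is strategyproof in expectation
exactly when $k\le3$, and that it approximates the optimal social cost within a
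factor $4(k-1)$ for all $k\ge2$. We give a simpler, self-contained proof of both
statements.

The main simplification is in the truthfulness proof for three facilities. The
original argument minimizes a piecewise cubic function of the misreport. We
replace this analysis by a factored lower bound, whose sign follows from two
elementary four-point inequalities. We also shorten the approximation proof, and
we obtain manipulations for all $k\ge4$ from a single calculation, which ends in
the inequality $(k-2)^3>3(k-2)+1$.
\end{abstract}

\section*{Generative AI disclosure}

The proofs and the text of this paper were produced by Claude, an AI system,
starting from \cite{AMS}. They have not been checked by a human reader or a proof
assistant.

\tableofcontents

\section{Introduction}\label{sec:intro}

A planner asks $n$ agents on a line where they are and then opens $k$
facilities. Each agent travels to the closest one. The planner wants the total
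distance to be small, and has no payments with which to discourage false
reports. This is the basic example of approximate mechanism design without money
\cite{PT}.

With one facility, the median is both optimal and truthful \cite{Moulin}. With
two, the randomized Proportional Mechanism of Lu, Sun, Wang, and Zhu \cite{Lu} is
truthful in expectation and loses a factor of at most $4$. Their question of
whether a constant factor is possible with three facilities was answered in 2026
by Aziz, Mackenzie, and Suzuki \cite{AMS} and by Jia \cite{Jia}. Both papers
sample a set of reports with probability proportional to the product of its
consecutive gaps. In the \emph{Random-Anchor Volume} mechanism $\RAV_k$ of
\cite{AMS}, the set must contain an agent drawn uniformly beforehand. The rules
are easy to state, but their truthfulness proofs are intricate.

\subsection{Our contribution}

We reprove both main theorems of \cite{AMS}, with the same hypotheses and
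constants. No outside result is used.

\begin{mainthm}[Truthfulness boundary \cite{AMS}]\label{thm:boundary}
On the real line, $\RAV_k$ is strategyproof in expectation if and only if
$k\le3$.
\end{mainthm}

\begin{mainthm}[Approximation \cite{AMS}]\label{thm:approx}
If $k\ge2$, then $\E[\SC(\x,\RAV_k(\x))]\le4(k-1)\OPT_k(\x)$ for all
$\x\in\R^n$.
\end{mainthm}

Together they make $\RAV_3$ a truthful-in-expectation $8$-approximation.

The difficult part is truthfulness for $k=3$. As in \cite{AMS}, it reduces to an
inequality for each triple of other reports. To prove that inequality for nearby
misreports, \cite[Section~4]{AMS} studies a piecewise cubic. It estimates three
one-sided derivatives, two of them through the AM--GM inequality, and then uses
the third derivative on each of two intervals. Our proof needs none of these
steps. We bound the \emph{extra weight} that a misreport gives to a pair of
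agents. The three terms of the inequality then have lower bounds with a common
factor. What remains is a four-point inequality, which we apply at the median of
the true location, the misreport, and the best report of the triple.

For $k\ge4$, the original proof estimates a four-facility instance numerically
and then adds distant agents one at a time. We use an instance of the same shape
whose weights tend to $1/s!$. This covers all $k\ge4$ at once and needs no
numerical estimates, although it leaves the size of the instance unspecified. For
Theorem~\ref{thm:approx}, we keep the original double counting and choose charges
that make the comparison and the averaging shorter.

\subsection{Related work}

The outline of our argument comes from \cite{AMS}. We take from that paper the
conditioning on the anchor, the reduction to triples, the normalized weight
$\eta$, and the piecewise concavity of the weight. Our Lemma~\ref{lem:triple} is
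its cyclic compensation lemma, and our Lemma~\ref{lem:four}(a) is its four-point
exchange inequality; both get shorter proofs here. Lemma~\ref{lem:four}(b)
extends its one-centre product bound from one point to two. This extension,
Lemma~\ref{lem:extra}, and the resulting factorization are our main additions.

Ma and Peng \cite{MP} also group terms into triples. They use Ptolemy's
inequality to prove that their two-facility Global Pair mechanism is truthful in
Ptolemaic spaces, and Lemma~\ref{lem:four}(a) plays the corresponding role here.

Jia \cite{Jia} studies the Product-Gap mechanism, which has no anchor, and proves
that it has approximation ratio $2k$ and the same truthfulness boundary. Adding
many copies of the anchor makes that lottery converge to the anchored one, so
this gives a second route to the truthfulness of $\RAV_3$. As outlined in
\cite[Section~5.1]{Jia}, the proof repeatedly deletes the closest report, splits
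each change into terms involving up to four reports, treats three kinds of
deviation with the help of two certificates, and passes to a limit from generic
profiles. We do not reprove Jia's theorem.

The double counting in Section~\ref{sec:approx} is familiar from the volume
sampling of Deshpande, Rademacher, Vempala, and Wang \cite{DRVW}.

\paragraph{Road map.}
Sections~\ref{sec:prelim} and~\ref{sec:mechanism} contain the definitions.
Section~\ref{sec:sp} treats truthfulness for three facilities, and
Section~\ref{sec:approx} treats social cost. Section~\ref{sec:boundary} settles
the incentives for all other $k$.

\section{Preliminaries}\label{sec:prelim}

The agents $N=\{1,\dots,n\}$ have locations $\x=(x_1,\dots,x_n)\in\R^n$. If the
facilities form the set $F$, an agent located at $t$ pays
$d(t,F)=\min_{f\in F}|t-f|$. We write
\[
 \SC(\x,F)=\sum_{i\in N}d(x_i,F),\qquad
 \OPT_k(\x)=\min_{F\subseteq\R,\ 1\le|F|\le k}\SC(\x,F).
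\]
A mechanism $\mathcal M$ turns reports into a random facility set. It is
\emph{strategyproof in expectation}, or \emph{truthful} for short, if
\[
 \E\bigl[d(t,\mathcal M(t,\x_{-i}))\bigr]
 \le\E\bigl[d(t,\mathcal M(r,\x_{-i}))\bigr]
\]
for all $n$, all agents $i$, all $t,r\in\R$, and all reports $\x_{-i}$ of the
others. We put $u^+=\max\{u,0\}$.

\section{The Random-Anchor Volume mechanism}\label{sec:mechanism}

The \emph{weight} of a set $S$ of agents with sorted reports
$z_1\le\dots\le z_s$ is
\[
 \Delta(S)=\prod_{\ell=1}^{s-1}(z_{\ell+1}-z_\ell).
\]
Singletons have weight $1$. For $k\ge1$, the mechanism $\RAV_k$ works as follows.
\begin{enumerate}
\item Draw an \emph{anchor} $a\in N$ uniformly. Let $D_a$ be the total weight of
the $k$-element sets containing $a$.
\item If $D_a>0$, draw one such set $S$ with probability $\Delta(S)/D_a$ and open
facilities at its reports. If $D_a=0$, open facilities at all reported locations.
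\end{enumerate}
A set has positive weight exactly when its reports are distinct. Hence $D_a=0$
exactly when fewer than $k$ locations are reported. Moreover, if at most $k$
locations are reported, then all of them receive a facility.

\section{Strategyproofness of \texorpdfstring{$\RAV_3$}{RAV-3}}\label{sec:sp}

\begin{theorem}\label{thm:three}
No agent can lower her expected cost under $\RAV_3$ by misreporting.
\end{theorem}

\subsection{Fixing the anchor}\label{sec:anchor}

This step works for any $k\ge2$. Consider an agent at $t$ who may report $r$. The
choice of anchor ignores the reports, so it suffices to compare her two costs for
each fixed anchor. If she is the anchor, or the anchor reports $t$, the truth
costs her nothing. Otherwise we translate and reflect so that the anchor is at
$0$ and $t>0$.

Consider the $k$-element sets containing the anchor. Let $Z$ be the total weight
of those that omit her, and let $U(x)$ be the total weight of those that include
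her when she reports $x$. Let $A$ and $B$ be the sums $Z$ and $U(r)$ with each
weight multiplied by her cost for that set.

If $Z=0$, the other agents occupy fewer than $k$ locations, and the truth again
costs her nothing. If $Z>0$, her expected costs from reporting $t$ and $r$ are
\[
 \frac{A}{Z+U(t)}\qquad\text{and}\qquad\frac{A+B}{Z+U(r)}.
\]
After cross-multiplying and dropping the term $BU(t)\ge0$, it suffices to prove
\begin{equation}\label{eq:goal}
 BZ-A\bigl(U(r)-U(t)\bigr)\ge0.
\end{equation}

\subsection{Reducing to triples}

Let $k=3$, and let $\Delta_0(x,y)$ be the product of the two consecutive gaps of
$0,x,y$. Define
\[
 c(y)=\min\{t,|t-y|\},\qquad m=c(r),\qquad e(y)=\Delta_0(r,y)-\Delta_0(t,y).
\]
Here $c(y)$ is her distance to $\{0,y\}$, and $e(y)$ is the extra weight that
misreporting gives to her pairing with a report at $y$. Put
\[
 \varphi(y;z,w)=\Delta_0(z,w)
 \Bigl[\min\{m,c(y)\}\,\Delta_0(r,y)-\min\{c(z),c(w)\}\,e(y)\Bigr].
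\]
The left side of \eqref{eq:goal} equals $\frac12\sum\varphi(y;z,w)$, where
$y,z,w$ run independently through the list of the remaining $n-2$ reports. The
diagonal terms may be included because $\Delta_0(z,z)=0$. Rotating the three
variables preserves the sum, so Theorem~\ref{thm:three} follows from the next
lemma.

\begin{lemma}[Triple inequality]\label{lem:triple}
For all $y,z,w\in\R$,
\[
 \varphi(y;z,w)+\varphi(z;w,y)+\varphi(w;y,z)\ge0.
\]
\end{lemma}

\subsection{Two four-point inequalities}

Write $H(x,y;z,w)=\Delta_0(x,z)\Delta_0(y,w)+\Delta_0(x,w)\Delta_0(y,z)$. This is
symmetric in $x,y$ and in $z,w$.

\begin{lemma}[Four points]\label{lem:four}
Let $x,y,z,w\in\R$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $H(x,y;z,w)\ge\Delta_0(x,y)\,\Delta_0(z,w)$.
\item If $0<x\le p\le y$ and $z,w\notin[x,y]$, then
$H(x,y;z,w)\ge x\,d(p,\{0,z,w\})\,\Delta_0(z,w)$.
\end{enumerate}
\end{lemma}

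\begin{proof}
Let $\kappa(u,v)=\min\{u/v,v/u\}$ if $uv>0$, and $\kappa(u,v)=0$ otherwise. With
$\eta=1-\kappa$, we have
\[
 \Delta_0(u,v)=|uv|\,\eta(u,v),\qquad
 \kappa(u_1,u_3)=\kappa(u_1,u_2)\,\kappa(u_2,u_3)\quad(u_1\le u_2\le u_3).
\]
In the second identity, both sides vanish unless the three points are all
positive or all negative. It shows in particular that $\eta$ does not decrease
when its arguments move outward.

(a) Sort the four points, and let $\lambda_1,\lambda_2,\lambda_3\in[0,1]$ be the
values of $\kappa$ on consecutive points. Up to the common factor $|xyzw|$, the
three ways of pairing the points give the products
\[
 P_1=(1-\lambda_1)(1-\lambda_3),\quad
 P_2=(1-\lambda_1\lambda_2)(1-\lambda_2\lambda_3),\quad
 P_3=(1-\lambda_2)(1-\lambda_1\lambda_2\lambda_3).
\]
Since $P_1\le P_2=P_3+\lambda_2P_1$, each is at most the sum of the other two.

(b) Assume $z\le w$ and put $\delta=d(p,\{0,z,w\})$. It suffices to show
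\[
 h:=\eta(x,z)\eta(y,w)+\eta(x,w)\eta(y,z)\ \ge\ \frac{\delta}{y}\,\eta(z,w).
\]
We use the formula $\eta(u,v)=(v-u^+)/v$, valid when $u\le v$ and $v>0$.

If $w<x$, then $\eta(x,z)\ge\eta(z,w)$ and $\eta(y,w)\ge\delta/y$, so the first
term of $h$ is enough.

If $z<x\le y<w$, then
\[
 h=\frac{x-z^+}{x}\cdot\frac{w-y}{w}+\frac{w-x}{w}\cdot\frac{y-z^+}{y}
 \ \ge\ \frac{Q}{y}\,\eta(z,w),
\]
where
\[
 Q=\frac{(x-z^+)(w-y)+(w-x)(y-z^+)}{w-z^+}.
\]
When $2y\ge z^++w$, the coefficient of $x$ in $Q$ is nonpositive, and we raise
$x$ to $p$. Otherwise $2x<z^++w$, the coefficient of $y$ is positive, and we
lower $y$ to $p$. Either move does not increase $Q$ and turns it into a convex
combination of $p-z^+$ and $w-p$. Hence $Q\ge\delta$.

If $y<z$, then $\eta(x,w)$ and $\eta(y,w)$ are at least $\eta(z,w)$, so
$h\ge(\eta(x,z)+\eta(y,z))\,\eta(z,w)$. The previous case, applied to the pair
$(0,z)$, gives $\eta(x,z)+\eta(y,z)\ge\delta/y$.
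\end{proof}

\subsection{Bounding the extra weight}

\begin{lemma}[Extra weight]\label{lem:extra}
Let $y,z,w\in\R$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $0\le s\le c(y)$, then $s\,e(y)\le\min\{m,s\}\,\Delta_0(r,y)$.
\item If $c(y)<s\le\min\{c(z),c(w)\}$, then
$s\,e(y)\,\Delta_0(z,w)\le\min\{m,s\}\,H(r,y;z,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $m\ge s$, both parts follow from $e(y)\le\Delta_0(r,y)$, using
Lemma~\ref{lem:four}(a) for the second. So let $m<s$. As $s\le t$, we have
$|r-t|=m$, and $r$ lies in $J=(t-s,t+s)\subseteq(0,2t)$. For $x\ge0$,
\begin{equation}\label{eq:shape}
 \Delta_0(x,y)=
 \begin{cases}
  |y|\,(x-y^+)&\text{if }y\le x,\\
  x\,(y-x)&\text{if }y\ge x.
 \end{cases}
\end{equation}

(a) Here $y\notin J$, so $\Delta_0(\cdot,y)$ is concave and nonnegative on the
closure of $J$. The point $t$ is a convex combination of $r$, with coefficient
$s/(s+m)$, and an endpoint of $J$. Thus
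$\Delta_0(t,y)\ge\frac{s}{s+m}\Delta_0(r,y)$, which gives
$e(y)\le\frac{m}{s+m}\Delta_0(r,y)\le\frac ms\Delta_0(r,y)$.

(b) Here $y\in J$ and $0,z,w\notin J$. Let $p$ be the median of $r,t,y$, so that
$p$ lies between any two of them. Put $v=|t-p|$ and $\mu=\min\{r,y\}$.
Lemma~\ref{lem:four}(b) gives
\[
 H(r,y;z,w)\ge\mu\,(s-v)\,\Delta_0(z,w).
\]
By \eqref{eq:shape} and $y<2t$, the weight $\Delta_0(x,y)$ decreases as $x$ moves
from $t$ to $y$. Hence $\Delta_0(t,y)\ge\Delta_0(p,y)\ge\mu|p-y|$, and
\[
 e(y)\le\mu|r-y|-\mu|p-y|=\mu|r-p|=\mu\,(m-v).
\]
The two displays prove the claim, because $s(m-v)\le m(s-v)$.
\end{proof}

\subsection{Proof of the triple inequality}

\begin{proof}[Proof of Lemma~\ref{lem:triple}]
The sum is symmetric in $y,z,w$, so assume $\alpha:=c(y)\le\beta:=c(z)\le c(w)$.
If $\beta=0$, all subtracted terms vanish. Otherwise put
$\theta=\min\{m,\beta\}/\beta$. Lemma~\ref{lem:extra}(a) at $y$, with $s=\alpha$,
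gives
\[
 \varphi(y;z,w)\ge-(\beta-\alpha)\,e(y)\,\Delta_0(z,w).
\]
For $u\in\{z,w\}$, the same lemma with $s=\beta$ gives
$e(u)\le\theta\Delta_0(r,u)$. Also $\min\{m,c(u)\}\ge\beta\theta$. The brackets
in the other two terms therefore satisfy
\[
 \min\{m,c(u)\}\,\Delta_0(r,u)-\alpha\,e(u)\ge(\beta-\alpha)\,\theta\,\Delta_0(r,u).
\]
Adding the three terms, we obtain the lower bound
\begin{equation}\label{eq:factor}
 (\beta-\alpha)\bigl[\theta\,H(r,y;z,w)-e(y)\,\Delta_0(z,w)\bigr].
\end{equation}
This is zero if $\alpha=\beta$. If $\alpha<\beta$, it is nonnegative by
Lemma~\ref{lem:extra}(b) with $s=\beta$.
\end{proof}

This completes the proof of Theorem~\ref{thm:three}.

\section{Social cost of \texorpdfstring{$\RAV_k$}{RAV-k}}\label{sec:approx}

We now prove Theorem~\ref{thm:approx}. As in \cite[Section~5]{AMS}, we view a
selected set together with one unselected agent as a set of size $k+1$.

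Let $k\ge2$, fix an optimal facility set $F^*$, and put $o_i=d(x_i,F^*)$. Split
the agents into at most $k$ \emph{clusters} according to their nearest facility
in $F^*$, with ties going left. An agent located between two members of a cluster
belongs to that cluster, and members $i,j$ of one cluster satisfy
$|x_i-x_j|\le o_i+o_j$. Define the charges
\[
 b_i^a=\begin{cases}
  o_i+o_a&\text{if $i$ and $a$ are in the same cluster},\\
  2o_i&\text{otherwise}.
 \end{cases}
\]
In both cases $b_i^a+b_a^i=2o_i+2o_a$, so
\begin{equation}\label{eq:charges}
 \frac1n\sum_{a\in N}\sum_{i\in N}b_i^a=2\OPT_k(\x).
\end{equation}

\subsection{Bounding one set of \texorpdfstring{$k+1$}{k+1} agents}

Write $\x_S$ for the set of reports of $S$, and $T-i$ for $T\setminus\{i\}$.

\begin{lemma}[One set]\label{lem:set}
If $a\in T\subseteq N$ and $|T|=k+1$, then
\[
 \sum_{i\in T-a}\Delta(T-i)\,d(x_i,\x_{T-i})
 \le(2k-2)\sum_{i\in T-a}\Delta(T-i)\,b_i^a.
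\]
\end{lemma}

\begin{proof}
Call the terms on the left $L_i$, and the sum on the right $R$. If two reports in
$T$ coincide, each $L_i$ has a zero factor. Otherwise order $T$ by location and
put $G=\Delta(T)$. An endpoint $i$ has $L_i=G$. An interior agent with adjacent
gaps $g,g'$ has $L_i=G\,(1/g+1/g')\min\{g,g'\}$. Thus $G\le L_i\le2G$ always.

Suppose that a neighbor $j$ of $a$ in $T$ lies in the cluster of $a$. Then
$d(x_j,\x_{T-j})\le b_j^a$, so $G\le L_j\le R$. The other $k-1$ agents of $T-a$
include an endpoint of $T$, so their terms add up to at most $(2k-3)G$. The total
is at most $(2k-2)R$.

Otherwise $a$ is the only member of $T$ in her cluster. By pigeonhole, two
neighbors $i,j$ in $T$ share some other cluster. Let $g=|x_i-x_j|$. From
$L_i,L_j\ge G$ we get $\Delta(T-i),\Delta(T-j)\ge G/g$, and so
$R\ge(2o_i+2o_j)G/g\ge2G$. The total is at most $2kG\le kR\le(2k-2)R$.
\end{proof}

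\subsection{Summing over sets and anchors}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
With fewer than $k$ distinct locations, the social cost is zero. Otherwise every
$D_a$ is positive. Sum Lemma~\ref{lem:set} over all $T$ containing $a$, and
substitute $S=T-i$ on both sides:
\[
 \sum_{\substack{S\ni a\\|S|=k}}\Delta(S)\,\SC(\x,\x_S)
 \le(2k-2)\sum_{\substack{S\ni a\\|S|=k}}\Delta(S)\sum_{i\notin S}b_i^a
 \le(2k-2)\,D_a\sum_{i\in N}b_i^a.
\]
Divide by $D_a$, average over $a$, and apply \eqref{eq:charges}.
\end{proof}

\section{The truthfulness boundary}\label{sec:boundary}

\subsection{One construction for all \texorpdfstring{$k\ge4$}{k >= 4}}

\begin{theorem}\label{thm:failure}
For each $k\ge4$, some finite profile admits a misreport that strictly lowers the
deviating agent's expected cost under $\RAV_k$.
\end{theorem}

\begin{proof}
We use the layout of \cite[Section~6]{AMS} with a variable geometric ratio $M$.
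The deviating agent is at $1$ and reports $1+\eps$, where $0\le\eps<1$. The other
reports are:
\begin{itemize}
\item $q$ agents at $0$, $K$ agents at $1$, and one agent at $2$;
\item a group of $M^{\ell-1}$ agents at $-M^{-\ell}$, for each $\ell=1,\dots,M$.
\end{itemize}
We will choose $M,\eps,K,q$ in that order. Put $j=k-2\ge2$, and condition for now
on an anchor at $0$. A set of positive weight then consists of the anchor and
$j+1$ agents with nonzero reports. Its weight is the product of the gaps to the
left of $0$ times the product of the gaps to the right.

\emph{The left side.} Let $W_s$ be the sum of the left products over all sets of
$s$ agents with negative reports, with $W_0=1$. Only sets drawn from $s$
different groups contribute. In such a set, the gap to the right of $-M^{-\ell}$
lies between $(1-1/M)M^{-\ell}$ and $M^{-\ell}$, and there are $M^{\ell-1}$
choices for that agent. Therefore
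\[
 \Bigl(1-\frac1M\Bigr)^s\binom Ms M^{-s}\le W_s\le\binom Ms M^{-s},
 \qquad\text{so}\qquad \lim_{M\to\infty}W_s=\frac1{s!}.
\]

\emph{The right side.} In the table, $r=1+\eps$ denotes the deviating agent and
$1$ denotes any one of the $K$ others at that location.
\[
\begin{array}{l|cccc|cccc}
 \text{selection}&\emptyset&\{2\}&\{r\}&\{r,2\}&\{1\}&\{1,2\}&\{1,r\}&\{1,r,2\}\\
 \hline
 \text{sum of right products}&1&2&1+\eps&1-\eps^2&K&K&K\eps&K\eps(1-\eps)\\
 \text{her cost}&1&1&\eps&\eps&0&0&0&0
\end{array}
\]
Her conditional expected cost is thus $C(\eps)=P(\eps)/(KD(\eps)+D_*(\eps))$,
where $D_*$ does not depend on $K$ and
\begin{align*}
 P(\eps)&=W_{j+1}+(2+\eps+\eps^2)W_j+\eps(1-\eps^2)W_{j-1},\\
 D(\eps)&=W_j+(1+\eps)W_{j-1}+\eps(1-\eps)W_{j-2}.
\end{align*}

\emph{Choosing the parameters.} For $M\ge k$, the ratio $P/D$ has negative
derivative at $0$ exactly when
\begin{equation}\label{eq:manip}
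 (W_j+W_{j-1})^2<(W_{j+1}+2W_j)(W_{j-1}+W_{j-2}).
\end{equation}
At the limiting values $W_s=1/s!$, this reads $(j+1)^3<j^2(2j+3)$, that is,
\[
 j^3>3j+1,
\]
which holds for all $j\ge2$. Fix $M$ large enough for \eqref{eq:manip}, and then
$\eps>0$ with $P(\eps)/D(\eps)<P(0)/D(0)$. Since $KC\to P/D$ pointwise as
$K\to\infty$, we can fix $K$ with $C(\eps)<C(0)$.

These two conditional costs do not depend on $q$. As $q\to\infty$, the anchor is
at $0$ with probability tending to $1$, and her cost is at most $2$ in every
outcome. Her unconditional expected costs therefore tend to $C(\eps)$ and $C(0)$,
so the misreport is profitable for large $q$.
\end{proof}

\subsection{Completing the classification}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Theorems~\ref{thm:three} and~\ref{thm:failure} cover $k\ge3$. For $k=1$, an
agent's report matters only when she is the anchor, and then the truth costs her
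nothing.

The case $k=2$ is due to Lu et al.\ \cite{Lu}, and we check it through
\eqref{eq:goal}. Here $U(x)=|x|$, $B=|r|\min\{t,|r-t|\}$, and $0\le A\le tZ$. The
inequality is immediate if $|r|\le t$. Otherwise
\[
 A\,(|r|-t)\le Z\,t\,(|r|-t)\le Z\,|r|\min\{t,|r|-t\}\le BZ.\qedhere
\]
\end{proof}

\section{Discussion}

The bound \eqref{eq:factor} explains why $\RAV_3$ is truthful. Within a triple,
an agent can hope to profit by adding weight to her pairing with the best report,
which saves her $\beta-\alpha$ compared with the other two. Her pairings with
those two reports cost her a multiple of the same quantity, and the four-point
inequalities show that this loss covers the gain.

Our proof of Lemma~\ref{lem:four} depends on the fixed anchor. We do not know
whether a similar factorization shortens Jia's proof for the Product-Gap
mechanism. Theorem~\ref{thm:failure} concerns only $\RAV_k$, and says nothing
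about whether another truthful mechanism achieves a constant ratio with four or
more facilities.

\begin{thebibliography}{9}

\bibitem{AMS}
H.~Aziz, S.~Mackenzie, and M.~Suzuki.
Anchoring for truthfulness: The Random-Anchor Volume mechanism for multi-facility
location. arXiv:2608.16550, 2026.

\bibitem{DRVW}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang.
Matrix approximation and projective clustering via volume sampling.
\emph{Theory of Computing}, 2:225--247, 2006.

\bibitem{Jia}
J.~Jia.
Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.

\bibitem{Lu}
P.~Lu, X.~Sun, Y.~Wang, and Z.~A. Zhu.
Asymptotically optimal strategy-proof mechanisms for two-facility games.
In \emph{Proceedings of the 11th ACM Conference on Electronic Commerce},
pages 315--324, 2010.

\bibitem{MP}
M.~Ma and B.~Peng.
Breaking the 4-approximation barrier in strategyproof two-facility location.
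arXiv:2608.09061, 2026.

\bibitem{Moulin}
H.~Moulin.
On strategy-proofness and single peakedness.
\emph{Public Choice}, 35(4):437--455, 1980.

\bibitem{PT}
A.~D. Procaccia and M.~Tennenholtz.
Approximate mechanism design without money.
\emph{ACM Transactions on Economics and Computation}, 1(4), Article~18, 2013.

\end{thebibliography}

\end{document}
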